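# On the Frequency and Duration of Spurious Rises in Quantile Contributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The measured share of the top centile can drift upward as a population grows, with no change in the generator. We ask how often it actually goes up. When $d$ newcomers join $n$ individuals and $\sqrt n\ll d\ll n$, the probability of a rise is asymptotically at most $1-1/e$, uniformly over all distributions and with no moment assumption. The constant is sharp, and so is the range: for $d\ll\sqrt n$ or $d\gg n$ the worst case tends to 1. If the population doubles over $m$ equally spaced censuses, the largest possible probability of a rise at every census is $\exp(-\Theta(\min(m,n^{1/3})))$, whereas that of a fall at every census tends to $1/2$. Growth alone can thus imitate a steady decline of concentration, but not a steady rise. An asymptotic distribution-free sign test follows.

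## I. Introduction

Taleb and Douady [1] showed that a growing population can look more and more unequal while its wealth is drawn from one fixed law. In their Pareto experiment with exponent $1.1$, the average measured share of the top percent climbs from 41% for a thousand individuals to 61% for a hundred million. They warn against reading such a drift as structural change.

That drift is an average over many histories, and a statistical office sees only one. Suppose it reports a rise in nine years out of ten. Can some fixed generator, with tails as fat as we like, be expected to produce this record?

Fix $q\in(0,1)$. Let $X_1,X_2,\dots$ be i.i.d. with an arbitrary law $F$ on $(0,\infty)$, and let $S_n=X_1+\dots+X_n$. Put $k_n=\lceil qn\rceil$ and let $t_n$ be the $k_n$-th largest of the first $n$ values. The measured *quantile contribution* is
$$\hat\kappa(n)=A_n/S_n,$$
where $A_n$ is the sum of the $k_n-1$ largest values plus $(qn-k_n+1)t_n$. For integer $qn$, this is the share of the top $qn$ individuals. A *rise* is the event
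$$R(n,d)=\{\hat\kappa(n+d)>\hat\kappa(n)\}.$$

Earlier work concerns the level of such estimators: convergence of empirical Lorenz curves [2], bias and aggregation [1], and skewed stable limits for the Gini index [3]. We know of no previous bound on the frequency of rises that holds across generators. We shall find that the ceiling is $1-1/e$, about 63%. This constant comes from the recently proved sharp form of Feige's inequality [4]–[6]. Our main task is to carry it over to a ratio with a random threshold and possibly no mean.

We use throughout the variational formula of Rockafellar and Uryasev [7]:
$$A_n=\min_t\sum_{i\le n}g_t(X_i),\qquad g_t(x)=qt+(x-t)_+ .\tag{1}$$
The sum is convex in $t$, and is minimal wherever $\#\{X_i>t\}\le qn\le\#\{X_i\ge t\}$, in particular at $t_n$. If all the values are at least 1 and at most $qn$ of them exceed 1, then
$$\hat\kappa(n)=1-(1-q)\,n/S_n ,\tag{2}$$
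so the share moves with the sample mean.

Let $h(u)=\inf\{x:\mathbb P(X>x)\le u\}$ be the exceedance threshold, a nonincreasing function. We write $X_i=h(U_i)$ with $U_i$ i.i.d. uniform on $(0,1)$. Then $t_n=h(V_n)$, where $V_n$ is the $k_n$-th smallest of $U_1,\dots,U_n$. By Hoeffding's inequality,
$$\mathbb P(|V_n-q|>y)\le 2e^{-2ny^2}.\tag{3}$$
We set $p_*=1-1/e$ and $\rho=\min(q,1-q)$. The positive constants $c,C$ depend only on $q$ and may change from line to line.

## II. Rises For Pareto-Tailed Distributions

We start with the generators of [1], for which a standard linearization, like that of [3], gives an explicit answer.

**Proposition 1.** *Let $\mathbb P(X>x)=L(x)x^{-\alpha}$ with $L$ slowly varying and $1<\alpha<2$. If $n,d\to\infty$ and $d/n\to r\in[0,\infty]$, then*
$$\mathbb P(R(n,d))\to\frac12+\frac1{\pi\alpha}\arctan\Big(\beta\tan\frac{\pi\alpha}2\Big),\qquad \beta=\frac{1-r^{\alpha-1}}{1+r^{\alpha-1}},$$
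*with $\beta=-1$ for $r=\infty$.*

In the limit, a rise is more likely than not only when the population more than doubles. For slow growth its probability is $1-1/\alpha$, so fatter tails make rises *rarer*.

**Table I.** Limiting probability of a rise.

| $\alpha$ | $r=0$ | $0.01$ | $0.1$ | $1$ | $10$ | $\infty$ |
|---|---|---|---|---|---|---|
| 1.1 | 0.091 | 0.222 | 0.319 | 0.5 | 0.681 | 0.909 |
| 1.5 | 0.333 | 0.354 | 0.398 | 0.5 | 0.602 | 0.667 |
| 1.8 | 0.444 | 0.447 | 0.459 | 0.5 | 0.541 | 0.556 |

*Proof.* Let $t=h(q)$, $\kappa=\mathbb E g_t(X)/\mathbb EX<1$ and $\xi_i=g_t(X_i)-\kappa X_i$. The $\xi_i$ are centered, bounded below, and have a regularly varying right tail. Hence $b_n^{-1}\sum_{i\le n}\xi_i$ converges in law to a centered $\alpha$-stable variable $Z$ of skewness 1, where $b_n$ is regularly varying of index $1/\alpha$.

With $D_n=A_n-\kappa S_n$, we claim that
$$D_n=\sum_{i\le n}\xi_i+O_P(\sqrt n),\qquad D_{n+d}-D_n=\sum_{i=n+1}^{n+d}\xi_i+O_P(\sqrt d).\tag{4}$$
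We have $g_s(x)-g_t(x)=\int_t^s(q-\mathbf 1_{x>y})\,dy$. Also, $\mathbb P(X>y)$ lies between $q$ and $v$ when $y$ is strictly between $t$ and $h(v)$. So for a block $B$ of $\ell$ indices, simultaneously for all $v$,
$$\Big|\sum_{i\in B}(g_{h(v)}-g_t)(X_i)\Big|\le|h(v)-t|\,\big(\ell|v-q|+O_P(\sqrt\ell)\big),$$
where the last term is $\ell$ times the Kolmogorov distance between $F$ and the empirical law of the block.

Taking $v=V_n$ and using (3) gives the first claim. For $d\ge n$, subtraction gives the second. For $d<n$, note from (1) that $A_{n+d}-A_n$ lies between the sums of $g_{t_{n+d}}$ and of $g_{t_n}$ over the newcomers, and apply the bound to that block with $v=V_{n+d}$ and $v=V_n$.

A rise occurs exactly when
$$\frac{D_{n+d}-D_n}{S_{n+d}-S_n}>\frac{D_n}{S_n}.$$
Regular variation gives $\sqrt n=o(b_n)$ and $(b_d/d)/(b_n/n)\to r^{1/\alpha-1}$, by Potter's bounds when $r=0$ or $\infty$. By (4) and the law of large numbers, the probability tends to $\mathbb P(r^{1/\alpha-1}Z'-Z>0)$, with $Z'$ an independent copy of $Z$. Here the variable is read as $Z'$ for $r=0$ and as $-Z$ for $r=\infty$. It is centered stable with skewness $\beta$, and the stated expression is Zolotarev's formula for its probability of being positive [8]. ∎

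## III. An Inequality About Rising Inequality

We now let the generator be arbitrary. It may even be chosen with knowledge of $n$ and $d$.

As long as the threshold stays in place, a newcomer of wealth $x$ pushes the share in the direction of $g_{t_n}(x)-\hat\kappa(n)x$. This V-shaped function averages to zero over the incumbents and is lowest at the threshold. A centered sum can be positive with probability close to 1 if its negative terms are rare and large. To manufacture rises, a generator would therefore have to place the threshold inside a very thin class, of mass well below $1/d$. But the rank $V_n$ of the threshold fluctuates by $n^{-1/2}$, so it cannot be aimed that precisely once $d\gg\sqrt n$.

Let $p(n,d)=\mathbb P(R(n,d)\mid X_1,\dots,X_n)$.

**Theorem 1.** *For every $F$ and all $n,d\ge1$,*
$$\mathbb E\big(p(n,d)-p_*\big)_+\le C\Big(\frac dn+\frac{\sqrt n}d\Big)^{1/4}.\tag{5}$$
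*Moreover, as $n\to\infty$,*
$$\sup_F\mathbb P(R(n,d))\to\begin{cases}1&\text{if } d\ll\sqrt n,\\ 1-1/e&\text{if }\sqrt n\ll d\ll n,\\ 1&\text{if } d\gg n.\end{cases}\tag{6}$$

Thus, in the middle range, even an observer who knows the generator and every existing fortune can almost never put the chance of a rise appreciably above 63.2%.

### A. Sums With Small Negative Terms

We use Feige's inequality in its sharp form: *if $Z_1,\dots,Z_d$ are independent and nonnegative with $\mathbb EZ_i\le1$, then*
$$\mathbb P\Big(\sum Z_i<\sum\mathbb EZ_i+1\Big)\ge 1/e.\tag{7}$$
Feige [4] proved this with $1/13$ and conjectured $1/e$. The conjecture is proved in [5, Cor. 1.2] and [6], both building on [9]. See also [10] for the identically distributed case. We need a version that tolerates a slightly positive mean.

**Lemma 1.** *Let $0<\varepsilon\le1$ and $\eta=\varepsilon^{3/2}/800$. Let $Y_1,\dots,Y_d$ be independent copies of $Y$, where*
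$$d\,\mathbb EY=\eta,\qquad d\,\mathbb EY^2=1,\qquad -\eta\le Y\le\varepsilon^{-1/2}.\tag{8}$$
*Then $\mathbb P(\sum Y_i>0)\le p_*+\varepsilon$.*

*Proof.* Suppose first that $d\,\mathbb E|Y|^3\le1/10$. The sum has mean $\eta\le 1/800$ and variance at least $1-\eta^2$. Also $d\,\mathbb E|Y-\mathbb EY|^3\le(10^{-1/3}+\eta)^3<0.101$. The Berry–Esseen inequality, with constant 1, gives $\mathbb P(\sum Y_i>0)<0.61<p_*$.

Suppose now that $d\,\mathbb E|Y|^3>1/10$. Values with $|Y|\le1/20$ contribute at most $1/20$ to this quantity, and all other values lie in $(1/20,\varepsilon^{-1/2}]$. Hence $\mathbb P(Y>1/20)\ge\varepsilon^{3/2}/(20d)$.

Randomizing if necessary, choose an event of probability exactly $\varepsilon^{3/2}/(20d)$ inside $\{Y>1/20\}$. Let $Y'$ equal 0 on this event and $Y$ elsewhere, and do this independently for each copy. Then
$$d\,\mathbb EY'\le\eta-\varepsilon^{3/2}/400=-\eta .$$
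The variables $Z_i=1+Y_i'/\eta$ are i.i.d. and nonnegative, with $\sum\mathbb EZ_i\le d-1$. By (7), $\mathbb P(\sum Y_i'<0)\ge1/e$. Finally, $\sum Y_i'$ and $\sum Y_i$ differ with probability at most $\varepsilon^{3/2}/20\le\varepsilon$. ∎

### B. Control of the Threshold

The next lemma shows that, apart from an exponentially unlikely event, the chance of a rise is large only when $V_n$ falls in one of a few short intervals.

**Lemma 2.** *Let $\varepsilon,\eta$ be as in Lemma 1, put $w=4/(\eta^2d)$, and assume $w\le\rho/4$. There is a set $\mathcal Z\subset J=[q-\rho/2,\,q+\rho/2]$ of at most $8/q$ points, depending only on $F,q,w$, such that $E=\bigcup_{z\in\mathcal Z}[z-w,z+w]$ satisfies, for every $n$,*
$$\mathbb P\big(p(n,d)>p_*+3\varepsilon,\ V_n\notin E\big)\le Ce^{-c\eta^2n/d}.\tag{9}$$

*Proof.* **Step 1: the set $E$.** Let $\Delta=h(q-\rho/2)-h(q+\rho/2)$. Call $v$ *steep* if $[v-w,v]\subset J$ and $h(v-w)-h(v)>q\Delta/8$. Since $h$ is monotone, a family of steep points at mutual distances at least $w$ has at most $8/q$ members. Let $\mathcal Z$ be a maximal such family. Then $E$ contains every steep point.

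We may assume $n/d\ge8/\rho$, since otherwise (9) holds by the choice of $C$. By (3), it suffices to prove the bound conditionally on $V_n=v$, for each $v\notin E$ with
$$|v-q|\le\frac{\rho^2\eta}{16\sqrt d}.\tag{10}$$
Fix such a $v$ and put $t=h(v)$. We have $[v-w,v]\subset J$ and $\min(v,1-v)\ge\rho/2\ge\rho^2$.

**Step 2: a benchmark share.** We look for a nonrandom level $\theta$ that the incumbents' share almost certainly reaches, but that the newcomers exceed with probability at most about $p_*$.

Let $\bar h(u)$ be the value of $h$ at the point of $[\varepsilon/d,1-\varepsilon/d]$ nearest to $u$. This interval contains $J$, because $\varepsilon/d\le w$. For $\theta\in[q,1]$ set
$$\psi=g_t(\bar h)-\theta\bar h,\qquad a=(\theta-q)t,\qquad\sigma^2=\int_0^1\psi^2 .$$
Explicitly,
$$\psi(u)+a=\begin{cases}(1-\theta)(\bar h(u)-t),&u\le v,\\ \theta\,(t-\bar h(u)),&u\ge v.\end{cases}\tag{11}$$
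Thus $\psi\ge-a$. Replacing $h$ by $\bar h$ moves values toward $t$, so
$$\psi(U_i)\le g_t(X_i)-\theta X_i,\tag{12}$$
with equality when $U_i\in[\varepsilon/d,1-\varepsilon/d]$. By (11), $\psi$ takes its maximum throughout one of the two end intervals of length $\varepsilon/d$. Hence
$$\psi\le\sigma\sqrt{d/\varepsilon}.\tag{13}$$

At $\theta=q$ we have $\psi\ge0$, and (13) gives $\int\psi\ge\sigma\sqrt{\varepsilon/d}\ge\eta\sigma/\sqrt d$.

At $\theta=1$ we have $\psi=qt-\min(\bar h,t)$. So $\int\psi\le(q-v)t$ and $\sigma\ge(1-q)t\sqrt v\ge\rho^2t$, and (10) gives $\int\psi\le\eta\sigma/\sqrt d$.

By continuity, we can fix $\theta\in[q,1]$ such that
$$\int_0^1\psi=\eta\sigma/\sqrt d.\tag{14}$$

**Step 3: negative terms are small.** Put $b=(1-\theta)q\Delta/8$. As $v$ is not steep, (11) gives $\psi+a\le b$ on $[v-w,v]$.

One of $h(q-\rho/2)-t$ and $t-h(q+\rho/2)$ is at least $\Delta/2$. Both slopes $1-\theta$ and $\theta$ in (11) are at least $(1-\theta)q$. Hence $\psi+a\ge4b$ on one of the two components of $(0,1)\setminus J$, each of which has length at least $w$.

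If $b\le a/2$, then $\psi\le-a/2$ on $[v-w,v]$. If $b>a/2$, then $\psi\ge a$ on that component. In both cases $\sigma^2\ge a^2w/4$, that is,
$$a\le\eta\sigma\sqrt d.\tag{15}$$
Suppose for now that $\sigma>0$, and set $Y_i=\psi(U_i)/(\sigma\sqrt d)$. By (13)–(15), the newcomers' variables $Y_{n+1},\dots,Y_{n+d}$ satisfy (8).

**Step 4: the incumbents reach the benchmark.** Given $V_n=v$, the first $n$ uniforms consist, up to order, of the point $v$ and of independent variables, $k_n-1$ uniform on $(0,v)$ and $n-k_n$ uniform on $(v,1)$. Under these two laws, $\psi/(\sigma\sqrt d)$ has second moment at most $2/(\rho d)$. Its means $\mu_1,\mu_2$ under them are at most $1/(\rho\sqrt d)$ in absolute value, and $v\mu_1+(1-v)\mu_2=\eta/d$.

The two counts differ from $nv$ and $n(1-v)$ by at most $n|v-q|+1$. So $\Sigma=\sum_{i\le n}Y_i$ satisfies
$$\mathbb E[\Sigma\mid V_n=v]\ge\frac{n\eta}d-\eta-\frac{2(n|v-q|+1)}{\rho\sqrt d}\ge\frac{15n\eta}{16d}-\frac\eta\rho\ge\frac{n\eta}{2d}.$$
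Here we used (10), the bound $d^{-1/2}\le\eta\sqrt\rho/4$ (which restates $w\le\rho/4$), and $n/d\ge8/\rho$.

For $y\ge-1$ and $0\le s\le1$ we have $e^{-sy}\le1-sy+s^2y^2$. Taking $s=\rho\eta/8$ gives
$$\mathbb P(\Sigma<0\mid V_n=v)\le\exp\Big(-\frac{sn\eta}{2d}+\frac{2s^2n}{\rho d}\Big)=\exp\Big(-\frac{\rho\eta^2n}{32d}\Big).\tag{16}$$
On $\{\Sigma\ge0\}$, (12) and $t=t_n$ give $A_n-\theta S_n\ge0$, that is, $\hat\kappa(n)\ge\theta$.

**Step 5: the newcomers.** Suppose that $\hat\kappa(n)\ge\theta$, that all $d$ new uniforms lie in $[\varepsilon/d,1-\varepsilon/d]$, and that the sum of $\psi$ over them is at most 0. By (1) and the equality case of (12),
$$A_{n+d}\le A_n+\sum_{i=n+1}^{n+d}g_t(X_i)\le\hat\kappa(n)S_n+\theta(S_{n+d}-S_n)\le\hat\kappa(n)S_{n+d},$$
so there is no rise. By Lemma 1, on $\{\Sigma\ge0\}$ we therefore have $p(n,d)\le2\varepsilon+p_*+\varepsilon$. With (16), this proves (9).

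If $\sigma=0$, then (13) and (15) give $\psi\equiv0$. In that case (12) yields $\hat\kappa(n)\ge\theta$, and Step 5 yields $p(n,d)\le2\varepsilon$. ∎

### C. Proof of Theorem 1

*The upper bound.* Put $\delta=d/n+\sqrt n/d$ and $\varepsilon=\delta^{1/4}$. We may assume that $\delta$ is below a small constant depending on $q$. Then $w\le C\varepsilon/\sqrt n\le\rho/4$, so Lemma 2 applies.

The density of $V_n$ at $v$ is $n\,\mathbb P(\mathrm{Bin}(n-1,v)=k_n-1)$, which is at most $C\sqrt n$ on $E\subset[\rho/4,1-\rho/4]$. Hence $\mathbb P(V_n\in E)\le C\varepsilon$. The right side of (9) is at most $Cd/(\varepsilon^3n)\le C\varepsilon$. So $p(n,d)\le p_*+3\varepsilon$ outside an event of probability $C\varepsilon$, which proves (5).

*Sharpness for $\sqrt n\ll d\ll n$.* Fix $\lambda\in(0,1)$. Let $X=2$ with probability $\lambda/d$, and $X=1$ otherwise. With probability tending to 1, (2) applies at both sizes. A rise then occurs exactly when the newcomers include more than $dN/n$ twos, where $N$ counts the twos among the incumbents. Since $dN/n\to\lambda$ in probability, a single two is asymptotically necessary and sufficient. The probability of a rise tends to $1-e^{-\lambda}$. Now let $\lambda\uparrow1$.

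*The case $d\gg n$.* Use the same two values, with $1/d\ll\mathbb P(X=2)\ll1/n$. Then $\hat\kappa(n)=q<\hat\kappa(n+d)$ with probability tending to 1.

*The case $d\ll\sqrt n$.* We build a thin middle class. Put $\bar\kappa=(1+q)/2$ and let
$$X=\begin{cases}2&\text{with probability } q(1-\omega),\\ 1&\text{with probability }\omega,\\ q/\bar\kappa&\text{with probability }(1-q)(1-\omega).\end{cases}\tag{17}$$
At both outer values $g_1(x)=\bar\kappa x$, while $g_1(1)=q$. Let $H_j$ and $M_j$ count the twos and the ones among the first $j$ values. By (1),
$$\hat\kappa(j)=\bar\kappa-(\bar\kappa-q)\frac{M_j}{S_j}\qquad\text{whenever } 0\le qj-H_j\le M_j.\tag{18}$$
Choose $n^{-1/2}\ll\omega\ll1/d$. The counts fluctuate by $O_P(\sqrt n)$, which is negligible beside $\omega n$. So with probability tending to 1, the condition in (18) holds at $j=n$ and $j=n+d$, and $M_{n+d}=M_n>0$. Since $S_{n+d}>S_n$, the share rises. ∎

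### D. Remarks on the Extremal Generators

Atoms are inessential. As $\hat\kappa$ is continuous in the data, events defined by strict inequalities between shares are open. Their probabilities are therefore lower semicontinuous in $F$. The suprema in (6), and in Theorem 2 below, are unchanged if $F$ is restricted to a weakly dense class, such as densities with an exact Pareto tail of prescribed exponent.

Nor is it essential, for the constant $1-1/e$, that the generator vary with $n$. Let $\omega_i=q\,2^{-i!}$ for $i\ge1$. Let $X=1+\omega_i^{-2/3}$ with probability $\omega_i$, and $X=1$ otherwise. This law has a finite mean. For $\lambda\in(0,1)$, take $d=\lfloor\lambda/\omega_i\rfloor$ and $n=id$, and let $i\to\infty$.

With probability tending to 1, no atom beyond the $i$-th appears, and by (2) a rise means $S_{n+d}-S_n-(d/n)S_n>0$. The atoms before the $i$-th contribute to this expression a centered term of variance $O(d\,\omega_{i-1}^{-1/3})=o(\omega_i^{-4/3})$. That is negligible beside one $i$-th atom, so the probability again tends to $1-e^{-\lambda}$.

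## IV. Growth Can Produce a Steady Decline but Not a Steady Rise

We now follow a population while it doubles. Let $1\le d\le n$ and $m=\lfloor n/d\rfloor$, and take censuses at the sizes $n_j=n+jd$, $0\le j\le m$.

For very frequent censuses, (6) puts no ceiling on the chance of a single rise. A long run is nevertheless costly. In (17), a middle class of $M$ people must receive no new member, which has probability about $e^{-M}$. It must also keep hold of the wandering threshold, which has probability about $e^{-Cn/M^2}$. The best compromise is $M\asymp n^{1/3}$, the same balance as in the one-dimensional trapping problem of Donsker and Varadhan [11]. No generator improves on this order.

**Theorem 2.** *For all sufficiently large $n$ (depending on $q$) and all $1\le d\le n$,*
$$e^{-C\min(m,\,n^{1/3})}\le\sup_F\mathbb P\big(\hat\kappa(n_0)<\dots<\hat\kappa(n_m)\big)\le Ce^{-c\min(m,\,n^{1/3})}.\tag{19}$$
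*By contrast, uniformly over the divisors $d$ of $n$,*
$$\sup_F\mathbb P\big(\hat\kappa(n_0)>\dots>\hat\kappa(n_m)\big)\to\frac12\qquad(n\to\infty).\tag{20}$$

Thus the evidence carried by an unbroken rise grows exponentially with the number of censuses, until that number reaches order $n^{1/3}$. An unbroken fall, however closely observed, can be as likely as a coin toss.

*Proof.* **Upper bound in (19).** Fix $\varepsilon=1/20$, so that $p_*+3\varepsilon<4/5$ and $w=C/d$. Assume first that $m\le\gamma n^{1/3}$, where $\gamma=\gamma(q)$ is a small constant chosen below. Then
$$d\ge\frac n{2m}\ge\frac{m^2}{2\gamma^3}.\tag{21}$$
For small $\gamma$, Lemma 2 therefore applies, with the same set $E$ at every census. We discard three events.

(i) For some $j<m$, we have $p(n_j,d)>4/5$ and $V_{n_j}\notin E$. By (9), this has probability at most $Cme^{-cm}$.

(ii) More than $3C_1m$ of $U_1,\dots,U_{2n}$ lie in $E$. Here $C_1\ge1$ is chosen, independently of $\gamma$, so that the mean of this binomial count is at most $32nw/q\le C_1m$. By the exponential Markov inequality, the probability is at most $e^{(e-4)C_1m}\le e^{-m}$.

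(iii) At least $m/2$ of the events $G_0,\dots,G_{m-1}$ occur, where
$$G_j=\Big\{\big|\#\{i\le n_j:U_i\le z\}-k_{n_j}\big|\le3C_1m\ \text{ for some }z\in\mathcal Z\Big\}.$$
Given the first $n_j-d$ uniforms, which determine the earlier events, each count in $G_j$ is a constant plus a $\mathrm{Bin}(d,z)$ variable. The atoms of this variable are at most $C/\sqrt d$. By (21), $G_j$ has conditional probability at most $Cm/\sqrt d\le C\gamma^{3/2}$, and we choose $\gamma$ to make this at most $1/64$. A union bound over sets of indices bounds the probability of (iii) by $2^m64^{-m/2}=4^{-m}$.

Exactly $k_{n_j}$ of the first $n_j$ uniforms are at most $V_{n_j}$. So outside (ii), $V_{n_j}\in E$ implies $G_j$. Outside all three events, we then have $p(n_j,d)\le4/5$ for at least $m/2$ indices $j$. Successive conditioning gives
$$\mathbb E\prod_{j<m}\Big[\mathbf 1_{R(n_j,d)}\,(5/4)^{\mathbf 1\{p(n_j,d)\le4/5\}}\Big]\le1 .$$
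Hence the probability of rising at every census while avoiding (i)–(iii) is at most $(4/5)^{m/2}$. Adding the four bounds gives $Ce^{-cm}$.

If $m>\ell:=\gamma n^{1/3}$, where we may assume $\ell\ge4$, replace $d$ by $d'=d\lceil n/(d\ell)\rceil$. Then $n/\ell\le d'\le2n/\ell$, so $\ell/4\le\lfloor n/d'\rfloor\le\ell$. The new censuses are among the old ones, and the previous case applies.

**Lower bound in (19) for $m\le n^{1/3}$.** Here $d\ge n^{2/3}/2$. Let $X=2$ with probability $1/d$, and $X=1$ otherwise. Require no two among the first $n$ values, and exactly one in each block of $d$ newcomers. This has probability
$$(1-1/d)^{n+(d-1)m}\ge e^{-5m}.$$
The proportion of twos at census $j$ is $j/(n+jd)$, which is below $q$ and strictly increasing. By (2), the share is strictly increasing as well.

**Lower bound in (19) for $m>n^{1/3}$.** Use (17) with $M=\lceil n^{1/3}\rceil$ and $\omega=M/n$. We impose three conditions in turn.

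First, $M_n=M$ and $H_n=\lfloor qn-M/2\rfloor$. The value $M$ is the mode of $M_n$, so it has probability at least $1/(n+1)$. Given $M_n=M$, the prescribed value of $H_n$ is within $o(\sqrt n)$ of its binomial mean. The joint probability is thus at least $cn^{-3/2}$.

Second, none of the next $n$ values equals 1. This has probability at least $e^{-2M}$.

Third, $|H_j-H_n-q(j-n)|\le M/3$ for $n\le j\le2n$. Given the second condition, this confines a centered random walk. Mogul'skii's theorem [12] states that a walk with centered i.i.d. steps of variance $s^2$ stays in $[-x_n,x_n]$ for $n$ steps with probability
$$\exp\Big(-(1+o(1))\frac{\pi^2s^2n}{8x_n^2}\Big),\qquad 1\ll x_n\ll\sqrt n .$$
So the third condition has conditional probability at least $e^{-Cn^{1/3}}$.

Under all three conditions, $M_j=M$ and $0\le qj-H_j\le M$ for $n\le j\le2n$. By (18), the share rises with every single arrival.

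**Proof of (20).** By (1), the top sum of a union is at least the sum of the top sums of its parts. This is the pathwise super-additivity of [1]. Consequently the two halves of a sample of size $2n$ cannot both have a larger share than the whole. By symmetry, $\mathbb P(\hat\kappa(n)>\hat\kappa(2n))\le1/2$.

Conversely, let $X=\exp(\Lambda(q/2-U)_+)$ with $\Lambda>0$. Consider the event that the smallest of $U_1,\dots,U_{2n}$ is below $q/2$ and lies in the first half, and that for each $j\in[n,2n]$ at most $qj$ of the first $j$ uniforms are below $q/2$. It does not depend on $\Lambda$, and its probability tends to $1/2$.

Fix $n$ and let $\Lambda\to\infty$. Almost surely on this event, the largest fortune eventually exceeds $2n$ times each of the others. Every newcomer is then below the running mean, and by (2) the share falls with every arrival. ∎

## V. Conclusion and Proper Testing of a Trend

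The size effect of [1] can move the level of measured concentration a long way. Our results limit how regularly it can move that level upward, and this gives a test that requires no tail exponent.

### A. How Should We Test for a Rise?

**Corollary 1.** *Take censuses at fixed sizes $n_0<\dots<n_m$. Put $d_j=n_{j+1}-n_j$ and $\delta=\max_{j<m}(d_j/n_j+\sqrt{n_j}/d_j)$. For every $F$ and every $\ell$, the number $K$ of rises satisfies*
$$\mathbb P(K\ge\ell)\le\mathbb P\big(\mathrm{Bin}(m,p_*)\ge\ell\big)+Cm\,\delta^{1/4},$$
$$\mathbb E\big(K/m-p_*\big)_+\le\frac1{2\sqrt m}+C\delta^{1/4}.$$

*Proof.* Using independent randomization, keep a rise at step $j$ with probability $\min(1,p_*/p(n_j,d_j))$. Given the past, each step yields a kept rise with probability at most $p_*$. The number kept is therefore stochastically dominated by $\mathrm{Bin}(m,p_*)$. By (5), the expected number discarded is at most $Cm\delta^{1/4}$. Both bounds follow. ∎

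For fixed $m$ and equal steps with $\delta\to0$, the binomial bound is sharp. Indeed, in the two-point example of Section III-C, the indicators of the $m$ rises converge to independent Bernoulli variables of parameter $1-e^{-\lambda}$.

Since $p_*^7<0.05<p_*^6$, seven rises in seven steps reject a fixed generator at the asymptotic 5% level, and six in six do not. The usual sign test, with $1/2$ in place of $p_*$, is not valid across generators. By (20), no such test is available for a run of falls during a doubling.

### B. Scope of the Results

The null hypothesis is pure enlargement of the sample. Incumbents keep their wealth, up to a common growth factor that also applies to newcomers and leaves shares unchanged. Deaths and individual gains or losses are outside the model. A rejection therefore says that enlargement alone does not explain the record.

The constants in the error terms are large and have not been optimized, so the test should be read as asymptotic. We have not determined the limit in (6) in the boundary regimes $d\asymp\sqrt n$ and $d\asymp n$.
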